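# The sample complexity of empirical risk minimization for convex losses with finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples empirical risk minimization (ERM) needs in stochastic convex optimization with heavy-tailed gradient noise. Suppose only that the $p$-th moment of the noise is bounded at each point, where $1<p\le\infty$. On the unit ball of any norm on $\mathbb R^d$, the answer is of order $d\,\varepsilon^{-p/(p-1)}$ plus the number of samples needed by the empirical mean of a single gradient. There are no logarithmic factors, the upper bound needs neither Lipschitz continuity nor smoothness, and the lower bound holds for every empirical minimizer. Moreover, the case $p=\infty$ removes the logarithm from the best known bound for Lipschitz losses, giving $\Theta(d/\varepsilon+1/\varepsilon^2)$ on the Euclidean ball. Finally, the paper obtains new rates under quadratic growth and under sub-Gaussian noise.

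## I. Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of independent copies of a random instance $Z\in\mathcal Z$, and let $\mathcal W\subset\mathbb R^d$ be a compact convex set of hypotheses. A *convex learning problem* is given by a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ and a subgradient map $g:\mathcal W\times\mathcal Z\to\mathbb R^d$ such that

$$\ell(v,z)\ge \ell(w,z)+\langle g(w,z),v-w\rangle\quad\text{for all } v,w\in\mathcal W,\ z\in\mathcal Z. \tag{1}$$

Both maps are jointly measurable, and both are integrable in $Z$ for each $w$.

The *population risk* is $R(w):=\mathbb E\,\ell(w,Z)$ and the *empirical risk* is $\widehat R(w):=\frac1n\sum_i\ell(w,Z_i)$. By (1), both are suprema of affine functions, so both attain their minimum. Fix a minimizer $w^\star$ of $R$ and define the *excess risk* $\mathcal E(w):=R(w)-R(w^\star)$. ERM, also called sample average approximation, returns a minimizer $\widehat w$ of $\widehat R$. We ask how large $n$ must be for $\mathcal E(\widehat w)<\varepsilon$ to hold with probability $1-\beta$.

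The answer depends on the tails of the *gradient noise* $\zeta(w,z):=g(w,z)-\mathbb E\,g(w,Z)$. Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, we work under the usual assumption for stochastic gradient methods,

$$\sup_{w\in\mathcal W}\big(\mathbb E\|\zeta(w,Z)\|_*^p\big)^{1/p}\le\sigma . \tag{$M_p$}$$

Here $p\in(1,\infty]$, and $p=\infty$ means an almost sure bound. Throughout, $q:=p/(p-1)$, with $q=1$ for $p=\infty$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

### A. Sample complexity bounds for ERM

The classical setting is that of $1$-Lipschitz losses on the Euclidean unit ball. Uniform convergence shows that $\widetilde O(d/\varepsilon^2)$ samples suffice [1], [2]. Feldman [3] proved that some empirical minimizers need $\Omega(d/\varepsilon)$ samples. Carmon, Livni, and Yehudayoff [4] matched this up to a logarithm, showing that

$$n=O\Big(\frac{d\log(1/\varepsilon)}{\varepsilon}+\frac1{\varepsilon^2}\Big) \tag{2}$$

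suffices at constant confidence, and they gave an analogous upper bound for other norms. Burla and Livni [5] recently showed that the empirical minimizer can be unique and still overfit when $n$ is proportional to $d$.

A weaker assumption is that $\ell(\cdot,Z)$ has a random Lipschitz constant with a few finite moments. With at least two moments, Oliveira and Thompson [6] obtained bounds in terms of metric entropy, which are of order $d/\varepsilon^2$ on the ball.

Assumption $(M_p)$ is weaker still, since the supremum is outside the expectation and the mean gradient is unrestricted. First-order methods are well understood under it. On the Euclidean ball, with $\sigma=1$ and a $1$-Lipschitz risk, they need $O(\varepsilon^{-\max\{2,q\}})$ samples in every dimension [7]; see [8] for sharp high-probability rates. Liu and Tong [9] proved entropy-free bounds for sample average approximation with heavy tails, using strong convexity or a regularizer.

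For ERM itself, the dependence on $d$ and $\varepsilon$ has remained undetermined for finite $p$. We are not aware of any finite bound under $(M_p)$ alone.

### B. Contributions

We write the excess loss in terms of a series of non-negative Jensen gaps and control each gap by truncation and a change of measure. This gives the following results.

- For every norm and every $p\in(1,\infty]$, we characterize the sample complexity of ERM under $(M_p)$ (Theorem 4). The best and the worst empirical minimizers obey the same bounds.
- On the Euclidean ball, we find its order jointly in $d$, $\varepsilon$, and $\beta$ (Theorem 5). At constant confidence and $\sigma=1$, it is $d\,\varepsilon^{-p/(p-1)}+\varepsilon^{-2}$. For $p=\infty$, this removes the logarithm from (2).
- Under quadratic growth and bounded noise, we improve the excess risk bound $\widetilde O(d/n)$ to $O(1/n+d^2/n^2)$, without smoothness (Theorem 6).

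## II. The Bregman decomposition

The analysis in [4] subtracts from each loss its linearization at $w^\star$. Suppose that $G(z):=g(w^\star,z)$ has mean zero, and let

$$F(w,z):=\ell(w,z)-\ell(w^\star,z)-\langle G(z),w-w^\star\rangle .$$

Then $F$ is non-negative and convex in $w$, and $\mathbb E F(w,Z)=\mathcal E(w)$. Writing $\widehat F$ and $\widehat G$ for the sample averages,

$$\widehat R(w)-\widehat R(w^\star)=\widehat F(w)+\langle\widehat G,w-w^\star\rangle . \tag{3}$$

It therefore suffices to control one empirical mean and to bound $\widehat F$ from below.

For a non-smooth loss, the given subgradient at $w^\star$ need not have mean zero. The next lemma, proved in Appendix A, shows that this can be arranged.

**Lemma 1.** *Under $(M_p)$, after discarding a null set of instances, $g(w^\star,\cdot)$ can be redefined so that it has mean zero, while (1) and $(M_p)$ still hold. The new value is an almost sure limit of convex combinations of the vectors $\zeta(v,\cdot)$, $v\in\mathcal W$.*

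### A. Truncating non-negative variables

Averages of non-negative variables have light lower tails even when the variables are heavy-tailed [10], [11]. Alquier [12] used truncation to obtain PAC-Bayes bounds for unbounded losses. Rodríguez-Gálvez et al. [13] combined a tuned truncation level with a fast-rate bound to obtain the exponent $1-1/p$, and also treated losses with a bounded variance. We need a version of this technique that remains useful when the confidence exponent exceeds $n$.

For $u\in(0,1]$, define the norm

$$\|X\|_{(u)}:=\sup\{\mathbb E[XA]:\ |A|\le1,\ \mathbb E|A|\le u\}.$$

It measures the contribution of the largest $u$-fraction of $|X|$ to its mean. Hölder's inequality gives

$$\|X\|_{(u)}\le u^{1/q}\,\|X\|_{L_p}. \tag{4}$$

**Lemma 2.** *Let $0<u\le 1/100$, $k\ge1$, and $\tau>0$. Let $Y_1,\dots,Y_n$ be independent copies of $Y\ge0$, where $\mathbb EY=\mu$ and $\|Y-\mu\|_{(u)}\le\tau$. With probability at least $1-e^{-kun}$,*

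$$\frac1n\sum_{i\in I}Y_i\ \ge\ \frac\mu2-230\,k\,e^{4ku}\,\tau$$

*holds simultaneously for all $I\subseteq[n]$ with $|I|\ge(1-4u)n$.*

The proof is in Appendix B.

### B. Refining the decomposition

The logarithm in (2) comes from a union bound over a net. Moreover, $(M_p)$ gives no Lipschitz constant with which to pass from a net to the whole set. We instead use the uniform distribution $\mathbb Q$ on the sublevel set

$$K:=\{w\in\mathcal W:\mathcal E(w)\le\varepsilon\}$$

as a prior. If $v\in K$ and $U\sim\mathbb Q$, then $(1-s)v+sU$ has density at most $s^{-d}$ with respect to $\mathbb Q$, as in the analysis of universal portfolios [14]. The effect of this perturbation is described by the *Jensen gap*

$$\Delta_s(v,v',z):=(1-s)F(v,z)+sF(v',z)-F\big((1-s)v+sv',z\big).$$

The gap is non-negative, so Lemma 2 applies to it, and its noise is proportional to $s$. We chain these gaps over dyadic values of $s$. Chaining in PAC-Bayes bounds goes back to [15], and our change of measure is of the single-draw type of [16].

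**Theorem 1.** *Let $\varepsilon>0$, $\beta\in(0,1)$, and $u:=(d+\log(4/\beta))/n$. Suppose that $u\le1/100$, that $\mathbb E\,g(w^\star,Z)=0$, and that*

$$\|\langle\zeta(w,Z),v'-v\rangle\|_{(u)}\le10^{-6}\varepsilon\quad\text{for all } w,v,v'\in K. \tag{5}$$

*Then, with probability at least $1-\beta$, the inequality $\widehat F(w)\ge\varepsilon/4$ holds simultaneously for all $w$ with $\mathcal E(w)=\varepsilon$.*

*Sketch of the proof.* Starting from $w$, move repeatedly towards independent uniform points of $K$, with steps that double in size. Up to an averaged term that does not depend on $w$, this expresses $F(w,z)$ through the value of $F$ at the last point and the Jensen gaps along the way. The gap at scale $2^{-j}$ has complexity of order $jd$ and noise of order $2^{-j}$. The errors from Lemma 2 therefore form a convergent series. Appendix C gives the complete argument. ∎

Condition (5) refers to no norm on $\mathbb R^d$. It involves only one-dimensional marginals of the noise at near-optimal hypotheses.

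## III. Noise with a bounded moment

Assume $(M_p)$, take $G$ from Lemma 1, and suppose that $K$ has diameter at most $r$. By (4), the left side of (5) is at most $\sigma r u^{1/q}$.

Now let $\widehat w$ satisfy $\widehat R(\widehat w)\le\min\widehat R+\varepsilon/10$ and $\mathcal E(\widehat w)\ge\varepsilon$. The risk is continuous along segments (Appendix C), so some $w$ between $w^\star$ and $\widehat w$ has $\mathcal E(w)=\varepsilon$. Convexity of $\widehat R$ and (3) give

$$\widehat F(w)\le\varepsilon/10+r\|\widehat G\|_* .$$

On the event of Theorem 1, this forces $r\|\widehat G\|_*>\varepsilon/10$. We have proved the following.

**Theorem 2.** *Assume $(M_p)$ and $\operatorname{diam}K\le r$, and let*

$$n\ge\Big(d+\log\frac4\beta\Big)\max\Big\{100,\Big(\frac{10^6\sigma r}{\varepsilon}\Big)^{q}\Big\}.$$

*With probability at least $1-\beta-\mathbb P[\,r\|\widehat G\|_*>\varepsilon/10\,]$, every $w$ with $\widehat R(w)\le\min\widehat R+\varepsilon/10$ satisfies $\mathcal E(w)<\varepsilon$.*

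The dimension thus contributes an error of order $\sigma r(d/n)^{1-1/p}$, with a logarithmic dependence on the confidence. Any polynomial dependence on $1/\beta$ comes from the single vector $\widehat G$.

### A. Lower bounds for every minimizer

Both contributions are unavoidable. For the one from $\widehat G$, let $Z$ be any centered vector with $(\mathbb E\|Z\|_*^p)^{1/p}\le\sigma$, and consider

$$\ell(w,z)=\langle z,w\rangle+\varepsilon\|w\| \tag{6}$$

on the unit ball. The noise is $Z$, and $\mathcal E(w)=\varepsilon\|w\|$. If $\|\frac1n\sum_iZ_i\|_*>\varepsilon$, then the positively homogeneous function $\widehat R$ has a negative minimum. All its minimizers then have norm one and excess risk $\varepsilon$.

For the dimension term, we use nearly orthogonal vectors as in [3], and we force the minimizer to encode the sample, as do Burla and Livni [5]. Milman's quotient of subspace theorem [17] transfers the construction to every norm.

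**Theorem 3.** *For every norm on $\mathbb R^d$, every $p\in(1,\infty]$, and every $n$, there is a problem on the unit ball satisfying $(M_p)$ such that, with probability at least $3/4$, every empirical minimizer has*

$$\mathcal E(\widehat w)\ge c\,\sigma\min\{1,d/n\}^{1-1/p}.$$

*Moreover, $\ell(\cdot,z)$ is $L(z)$-Lipschitz with $\|L(Z)\|_{L_p}\le\sigma/2$.*

The proof is in Appendix D. By the last claim, assuming a Lipschitz constant with $p$ moments does not improve the rate.

### B. The sample complexity in every norm

Fix the norm, $p$, and $\sigma$. Each of the following quantities is the least $N\ge1$ such that, for all $n\ge N$, the stated event has probability at least $1-\beta$.

- $N_{\rm worst}(\varepsilon,\beta)$: *every* empirical minimizer has excess risk below $\varepsilon$, for each problem on the unit ball satisfying $(M_p)$.
- $N_{\rm best}(\varepsilon,\beta)$: *some* empirical minimizer has excess risk below $\varepsilon$, for each such problem.
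- $N_{\rm mean}(\varepsilon,\beta)$: $\|\frac1n\sum_iZ_i\|_*\le\varepsilon$, for each centered $Z$ with $(\mathbb E\|Z\|_*^p)^{1/p}\le\sigma$.

The sample complexity of any tie-breaking rule lies between $N_{\rm best}$ and $N_{\rm worst}$.

**Theorem 4.** *For every norm on $\mathbb R^d$, every $p\in(1,\infty]$, all $\varepsilon\le c\sigma$, and all $\beta\le1/2$,*

$$N_{\rm best}(\varepsilon,\beta)\ge\max\Big\{\Big(d+\log\frac1\beta\Big)\Big(\frac{c\sigma}{\varepsilon}\Big)^{q},\ N_{\rm mean}(\varepsilon,\beta)\Big\},$$

$$N_{\rm worst}(\varepsilon,\beta)\le\max\Big\{\Big(d+\log\frac1\beta\Big)\Big(\frac{C\sigma}{\varepsilon}\Big)^{q},\ N_{\rm mean}\Big(\frac\varepsilon{20},\frac\beta2\Big)\Big\}.$$

For the Euclidean norm, $N_{\rm mean}$ is classical, and the characterization becomes explicit.

**Theorem 5.** *For the Euclidean norm, all $\varepsilon\le c\sigma$, and all $\beta\le c$, both $N_{\rm best}$ and $N_{\rm worst}$ are equal, up to factors depending only on $p$, to*

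$$\Big(d+\beta^{-\frac1{p-1}}\Big)\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}+\frac{\sigma^2}{\varepsilon^2}\log\frac1\beta .$$

Both theorems are proved in Appendix E.

### C. The case $p=\infty$ and Lipschitz losses

A $1$-Lipschitz convex loss satisfies $(M_\infty)$ with $\sigma=2$. Conversely, for $p=\infty$ the losses in (6) and in Theorem 3 are $O(\sigma)$-Lipschitz. Hence, in the classical setting, the sample complexity of ERM is

$$\Theta\Big(\frac d\varepsilon+\frac{\log(1/\beta)}{\varepsilon^2}\Big).$$

This closes the gap between [3] and (2), and no tie-breaking rule does better.

## IV. Noise with a bounded variance

Theorem 5 shows that $p=2$ is a threshold. Consider constant confidence on the Euclidean ball. For $p>2$, the dimension stops affecting the order of the sample complexity once $\varepsilon\le\sigma d^{-(p-1)/(p-2)}$. For $p\le2$, ERM needs a factor of order $d$ more samples than first-order methods at every small accuracy, even when the risk is Lipschitz. In particular, under a bounded variance its sample complexity is $\Theta(d\sigma^2/\varepsilon^2)$.

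This resembles the usual uniform convergence rate. However, under $(M_p)$ there is no distribution-free uniform convergence bound at all when $d>2p+1$.

To see this, fix a small $t>0$. Choose $m\ge c_d\,t^{-(d-1)/2}$ unit vectors $z$ whose caps $\{\|w\|_2\le1:\langle z,w\rangle>1-t\}$ are disjoint, where $c_d>0$ depends only on $d$. Let $Z$ be uniform on these vectors, and let

$$\ell(w,z)=\tfrac12\sigma m^{1/p}\,[\langle z,w\rangle-1+t]_+ .$$

At each $w$, the gradient is non-zero with probability at most $1/m$. Thus $(M_p)$ holds and $0\le R\le\sigma$. On the other hand, $\widehat R(Z_1)\ge\sigma m^{1/p}t/(2n)$, which tends to infinity as $t\to0$ for every fixed $n$.

## V. Extension of the results

Theorem 2 depends only on the diameter of the sublevel set, so it gives faster rates when the risk grows away from $w^\star$. If $\mathcal E(w)\ge\frac\lambda2\|w-w^\star\|_2^2$, we may take $r=\sqrt{8\varepsilon/\lambda}$. For $p\ge2$, Chebyshev's inequality gives $\mathbb P[r\|\widehat G\|_2>\varepsilon/10]\le800\sigma^2/(\lambda n\varepsilon)$. Solving for $\varepsilon$ yields the next result.

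**Theorem 6.** *Assume $(M_p)$ for the Euclidean norm with $p\ge2$, and assume $\mathcal E(w)\ge\frac\lambda2\|w-w^\star\|_2^2$ on $\mathcal W$. If $n\ge100(d+\log(4/\beta))$, then, with probability at least $1-2\beta$, every empirical minimizer satisfies*

$$\mathcal E(\widehat w)\le\frac{C\sigma^2}{\lambda}\bigg[\frac1{n\beta}+\Big(\frac{d+\log(4/\beta)}n\Big)^{2-2/p}\bigg].$$

For Lipschitz losses, this is of order $1/n+d^2/n^2$, compared with $\widetilde O(d/n)$ in [18]. We do not claim that Theorem 6 is tight.

The constants in Theorem 2 do not depend on $p$, so it also covers light tails. If $\mathbb E\exp(\|\zeta(w,Z)\|_2^2/\sigma^2)\le2$ for all $w$, then $(M_p)$ holds with $C\sigma\sqrt p$ in place of $\sigma$, and $\mathbb E\|G\|_2^2\le\sigma^2$ by Lemma 1 and Fatou's lemma. Take $p=\log(n/d)$. For $n\ge Cd$ and constant confidence, the excess risk on the unit ball is then at most of order

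$$\sigma\Big(\frac dn\sqrt{\log\frac nd}+\frac1{\sqrt n}\Big).$$

Here the logarithm is necessary, as shown at the end of Appendix D.

## Appendix

### A. Proof of Lemma 1

Let $h_v(w,z):=\ell(v,z)+\langle g(v,z),w-v\rangle$, and let a bar denote expectation over $Z$. Fix an integer $k\ge1$. Since $\bar h_v(v)\ge R(w^\star)$, the open sets $\{w:\bar h_v(w)>R(w^\star)-1/k\}$ cover $\mathcal W$, and finitely many of them suffice. By the minimax theorem, some convex combination $h$ of the corresponding $h_v$ satisfies $\bar h\ge R(w^\star)-1/k$ on $\mathcal W$.

Let $G_k$ be the same combination of the $\zeta(v,\cdot)$. The affine function $h(\cdot,z)-\bar h$ has slope $G_k(z)$, and $\ell\ge h$. Hence, for all $w$ and $z$,

$$\ell(w,z)\ge\ell(w^\star,z)+\langle G_k(z),w-w^\star\rangle-\rho_k(z), \tag{7}$$

where

$$\rho_k(z):=\ell(w^\star,z)-h(w^\star,z)+\bar h(w^\star)-R(w^\star)+1/k .$$

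Note that $\rho_k\ge0$ and $\mathbb E\rho_k(Z)=1/k$.

The sequence $(G_k)$ is bounded in the reflexive space $L_{\min\{p,2\}}$. By Mazur's lemma, suitable convex combinations of $\{G_l:l\ge k\}$ converge in that space to some $G$ as $k\to\infty$. The same combinations of the $\rho_l$ converge to zero in $L_1$. Along a subsequence, both limits hold almost surely.

Passing to the limit in (7) shows that $G(z)$ satisfies (1) at $w^\star$ for almost every $z$. Convergence in norm gives $\mathbb EG=0$. The moment bound follows from convexity and Fatou's lemma, or from almost sure convergence when $p=\infty$. ∎

### B. Proof of Lemma 2

If $\|X\|_{(u)}\le\tau$ and $b:=\tau/u$, then

$$\mathbb E|X|\le b,\qquad \mathbb P[|X|>b]\le u,\qquad \mathbb E\big[|X|\mathbf 1_{|X|>b}\big]\le\tau. \tag{8}$$

For the first claim, test with $A=u\operatorname{sign}X$. For the second, if $\alpha:=\mathbb P[|X|>b]>u$, then $A=(u/\alpha)\mathbf 1_{|X|>b}\operatorname{sign}X$ would give $\mathbb E[XA]>\tau$. The third follows by testing with $A=\mathbf 1_{|X|>b}\operatorname{sign}X$.

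We also use the Chernoff bound

$$\mathbb P[\mathrm{Bin}(n,\alpha)\ge t]\le(en\alpha/t)^t\quad\text{for } t\ge n\alpha. \tag{9}$$

Apply (8) to $X=Y-\mu$, and let $M:=44e^{4ku}$.

*Case $\mu\le Mb$.* Let $B:=\mu+b\le45e^{4ku}b$ and $Y':=\min\{Y,B\}$. By (8), $\mathbb EY'\ge\mu-\tau$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-Y'/B}\le e^{-\mathbb EY'/(2B)}$. By Markov's inequality, with probability at least $1-e^{-kun}$,

$$\frac1n\sum_{i=1}^nY_i'\ge\frac{\mu-\tau}2-kuB .$$

Deleting at most $4un$ terms lowers the left side by at most $4uB$. The claim follows because $\tau/2+(k+4)uB\le230ke^{4ku}\tau$.

*Case $\mu>Mb$.* By (8), $\mathbb P[Y<3\mu/4]\le4b/\mu\le4/M$. By (9), the probability that at least $n/4$ observations are below $3\mu/4$ is at most $(16e/M)^{n/4}\le e^{-kun}$. Otherwise, each admissible $I$ contains at least $(3/4-4u)n\ge2n/3$ observations of size at least $3\mu/4$. Hence $\frac1n\sum_{i\in I}Y_i\ge\mu/2$. ∎

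### C. Proof of Theorem 1

Let $\omega:=10^{-6}\varepsilon$. The set $K$ is compact and convex. If $K=\{w^\star\}$, there is nothing to prove. Otherwise, let $\mathbb Q$ be the normalized Lebesgue measure on $K$ within its affine hull.

**Step 1: Noise along segments.** For $v,v'\in\mathcal W$, write $v_t:=v+t(v'-v)$. By (1), the function $t\mapsto\langle g(v_t,z),v'-v\rangle$ is non-decreasing, and the increments of $\ell(v_t,z)$ lie between its lower and upper Riemann sums. Therefore,

$$\ell(v_s,z)-\ell(v,z)=\int_0^s\langle g(v_t,z),v'-v\rangle\,\mathrm dt,\qquad s\in[0,1].$$

The integrand lies between its values at $t=0$ and $t=1$, which are integrable in $Z$. Thus Fubini's theorem applies, and in particular $R$ is continuous along segments.

Let $\xi(v):=\ell(v,Z)-R(v)$. For $v,v'\in K$, centering the identity above and using (5) gives

$$\|\xi(v_s)-\xi(v)\|_{(u)}\le s\omega. \tag{10}$$

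Let $s_j:=2^{-j-4}$ for $j\ge1$. For $\theta=(v,v')\in K^2$, define

$$Y_0(\theta,z):=F(v,z),\qquad Y_j(\theta,z):=\Delta_{s_j}(v,v',z)\quad(j\ge1).$$

These functions are non-negative, and their means $\mu_j(\theta):=\mathbb EY_j(\theta,Z)$ lie in $[0,\varepsilon]$. Their centered versions are

$$Y_0-\mu_0=\xi(v)-\xi(w^\star)-\langle\zeta(w^\star,Z),v-w^\star\rangle,$$

$$Y_j-\mu_j=s_j\big(\xi(v')-\xi(v)\big)-\big(\xi(v_{s_j})-\xi(v)\big).$$

By (5) and (10), for all $j\ge0$ and $\theta\in K^2$,

$$\|Y_j(\theta,Z)-\mu_j(\theta)\|_{(u)}\le2^{1-j}\omega. \tag{11}$$

**Step 2: Setting aside a few observations.** Let $H(z):=\int F(v,z)\,\mathbb Q(\mathrm dv)$. Its mean $\mu_H$ is at most $\varepsilon$. By (11) and Fubini's theorem, $\|H(Z)-\mu_H\|_{(u)}\le2\omega$. Define

$$B:=\mu_H+2\omega/u,\qquad I:=\{i:H(Z_i)\le B\},\qquad \widehat{\mathbb E}_If:=\frac1n\sum_{i\in I}f(Z_i).$$

By (8), $\mathbb P[H(Z)>B]\le u$. By (9), $|I|\ge(1-4u)n$ except with probability $(e/4)^{4un}\le e^{-un}$.

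Since $e^x\le1+2x$ on $[0,1]$, we also have $\mathbb Ee^{\min\{H,B\}/B}\le e^{2\mu_H/B}$. Hence, except with probability $e^{-un}$,

$$\widehat{\mathbb E}_IH\le\frac1n\sum_{i=1}^n\min\{H(Z_i),B\}\le2\mu_H+uB\le3\varepsilon. \tag{12}$$

The total failure probability in this step is at most $2e^{-un}\le\beta/2$.

**Step 3: Most parameters are good.** For each $j\ge0$ and $\theta\in K^2$, apply Lemma 2 to $Y_j(\theta,Z)$ with $k=2(j+5)$ and $\tau=2^{1-j}\omega$. Let $\mathcal B_j\subseteq K^2$ be the random set of parameters for which its conclusion fails.

That conclusion is simultaneous over index sets, so it covers the random set $I$. On $\mathcal B_j$ we use $Y_j\ge0$ and $\mu_j\le\varepsilon$ instead. Thus, on the event of Step 2, for all $j$ and $\theta$,

$$\widehat{\mathbb E}_IY_j(\theta,\cdot)\ge\frac{\mu_j(\theta)}2-\eta_j-\frac\varepsilon2\mathbf 1_{\mathcal B_j}(\theta), \tag{13}$$

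where $\eta_j:=920(j+5)e^{8(j+5)u}2^{-j}\omega$. Since $u\le1/100$,

$$\sum_{j\ge0}\eta_j\le1380\,\omega\sum_{j\ge0}(j+5)(0.55)^j\le2\cdot10^4\omega=\frac\varepsilon{50}. \tag{14}$$

Let $D:=\sum_{j\ge0}2^{(j+5)d}\,\mathbb Q^{\otimes2}(\mathcal B_j)$. By Fubini's theorem and $un=d+\log(4/\beta)$,

$$\mathbb ED\le\sum_{j\ge0}2^{(j+5)d}e^{-2(j+5)un}\le\frac\beta4\sum_{j\ge0}(2e^{-2})^{j+5}\le\frac\beta{2000}.$$

So $D\le1/100$ except with probability $\beta/20$. For the rest of the proof, fix a sample for which this bound and the event of Step 2 hold. These events do not depend on $w$, and together they have probability at least $1-\beta$.

**Step 4: The chain.** Fix $w$ with $\mathcal E(w)=\varepsilon$ and an integer $J\ge1$. Let $U_0,\dots,U_J$ be independent with law $\mathbb Q$. Set $V_{J+1}:=w$ and

$$V_j:=(1-s_j)V_{j+1}+s_jU_j\quad(j=J,\dots,1).$$

Let $\theta_j:=(V_{j+1},U_j)$ for $0\le j\le J$.

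For $j<J$, conditionally on $V_{j+2}$, the point $V_{j+1}$ is uniform on a copy of $K$ scaled by $s_{j+1}$ and contained in $K$. It is also independent of $U_j$. Hence $\theta_j$ has density at most $2^{(j+5)d}$ with respect to $\mathbb Q^{\otimes2}$, and

$$\sum_{j<J}\mathbb P_U[\theta_j\in\mathcal B_j]\le D\le\frac1{100}. \tag{15}$$

Let $a_0=a_1:=1$ and $a_{j+1}:=(1-s_j)a_j$ for $j\ge1$. Then $a:=a_{J+1}\ge1-\sum_{j\ge1}s_j=15/16$. For $1\le j\le J$, the definition of the Jensen gap reads

$$a_jY_j(\theta_j,z)=a_{j+1}F(V_{j+1},z)-a_jF(V_j,z)+(a_j-a_{j+1})F(U_j,z).$$

Sum these identities, add $Y_0(\theta_0,z)=F(V_1,z)$, and average over the $U_j$. This gives

$$aF(w,z)+(1-a)H(z)=\sum_{j=0}^Ja_j\,\mathbb E_UY_j(\theta_j,z). \tag{16}$$

Taking the expectation over $Z$ in (16) shows that $\sum_{j\le J}a_j\mathbb E_U\mu_j(\theta_j)\ge15\varepsilon/16$. The last term of this sum vanishes as $J\to\infty$. Indeed, (1) and $\mathcal E(U_J)\le\mathcal E(w)$ give

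$$\mu_J(\theta_J)\le\delta_J:=s_J\max_{v\in K}|\langle\mathbb E\,g(w,Z),v-w\rangle|\longrightarrow0 .$$

Now apply $\widehat{\mathbb E}_I$ to (16). Drop the non-negative term $j=J$, and use (13)–(15) and $a_j\le1$ for the others. We obtain

$$a\,\widehat{\mathbb E}_IF(w,\cdot)+(1-a)\widehat{\mathbb E}_IH\ge\frac{15\varepsilon}{32}-\frac{\delta_J}2-\frac\varepsilon{50}-\frac\varepsilon{200}.$$

By $F\ge0$ and (12), the left side is at most $\widehat F(w)+3\varepsilon/16$. Letting $J\to\infty$,

$$\widehat F(w)\ge\Big(\frac{15}{32}-\frac3{16}-\frac1{50}-\frac1{200}\Big)\varepsilon\ge\frac\varepsilon4 .\qquad∎$$

### D. Proof of Theorem 3

We begin with a geometric lemma.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. For every norm on $\mathbb R^d$, there are an integer $m\ge d/52$, points $(x_T)_{T\subseteq[m]}$ in the unit ball, and linear functionals $f_1,\dots,f_m$ such that $f_i(x_T)=\mathbf 1_{i\in T}$ and each $x_T$ is at distance at least $c_0$ from the convex hull of the others.*

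*Proof.* If $d<26$, take $m=1$, $x_\emptyset=0$, and $x_{\{1\}}$ a unit vector. Otherwise, let $m:=\lfloor d/26\rfloor$.

The quotient of subspace theorem [17] provides a subspace $E$ and a linear map $Q:E\to\mathbb R^k$ with $k\ge d/2$ and the following property. The image of the unit ball of $E$ contains the Euclidean unit ball and is contained in $C_0$ times that ball, where $C_0\ge1$ is absolute.

Since $k-m\ge12m$, there are unit vectors $(\nu_T)_{T\subseteq[m]}$ in $\mathbb R^{k-m}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail to have this property with probability at most $4^me^{-(k-m)/8}<1$.

Choose $x_T$ in the unit ball of $E$ with

$$Qx_T=2^{-1/2}\big(m^{-1/2}\mathbf 1_T,\ \nu_T\big),$$

and extend $f_i(x):=\sqrt{2m}\,(Qx)_i$ linearly to $\mathbb R^d$. If $x$ is in the convex hull of the other points, then $\langle Qx_T-Qx,(0,\nu_T)\rangle\ge2^{-3/2}$. Hence $\|x_T-x\|\ge c_0:=1/(3C_0)$. ∎

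**The problem.** Define

$$P:=\operatorname{conv}\{x_T:T\subseteq[m]\},\qquad P_i:=\operatorname{conv}\{x_T:T\ni i\},\qquad f:=\sum_if_i .$$

Set $\alpha:=\frac18\min\{1,m/n\}$ and $b:=\frac\sigma4\alpha^{-1/p}$. Let $Z=0$ with probability $1-\alpha$, and otherwise let $Z$ be uniform on $[m]$. For $0\le\gamma\le\sigma/(8\|f\|_*)$, define

$$\ell_\gamma(w,z):=\frac\sigma8\operatorname{dist}(w,P)+\gamma f(w)+b\,\mathbf 1_{z\ne0}\operatorname{dist}(w,P_z).$$

This loss is convex, with Lipschitz constant $L(z)=\sigma/4+b\mathbf 1_{z\ne0}$, and $\|L(Z)\|_{L_p}\le\sigma/2$. Choose a measurable subgradient for each of the three terms. Since $\|\zeta(w,z)\|_*\le L(z)+\mathbb EL(Z)$, assumption $(M_p)$ holds.

**Its empirical minimizers.** Fix a sample, and let $T$ be the set of its non-zero values. For $\gamma=0$, the empirical risk $\widehat R_0$ is non-negative and vanishes exactly on $P\cap\bigcap_{i\in T}P_i$, which contains $x_T$.

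A point of this set has $f_i=1$ for all $i\in T$. It is therefore a convex combination of points $x_{T'}$ with $T'\supseteq T$. Since $f(x_{T'})=|T'|$, the unique minimizer of $f$ on this set is $x_T$.

For $\gamma>0$, any minimizer $w_\gamma$ of $\widehat R_\gamma$ satisfies

$$\widehat R_0(w_\gamma)+\gamma f(w_\gamma)\le\gamma f(x_T).$$

Thus $f(w_\gamma)\le f(x_T)$, and $\widehat R_0(w_\gamma)\to0$ as $\gamma\to0$. By compactness, all minimizers converge to $x_T$. There are finitely many possible samples, so the convergence is uniform over them.

**Their risk.** We have $\mathbb E|T|\le n\alpha\le m/8$, so $|T|\le m/2$ with probability at least $3/4$. On this event, Lemma 3 gives

$$R_0(x_T)=\frac{b\alpha}m\sum_{i\notin T}\operatorname{dist}(x_T,P_i)\ge\frac{c_0b\alpha}2,$$

whereas $R_0(x_{[m]})=0$. The function $R_0$ is continuous, and $R_\gamma\to R_0$ uniformly. Hence, for a small enough deterministic $\gamma>0$, every empirical minimizer has excess risk at least $c_0b\alpha/4$ on this event. The theorem follows from $b\alpha=\sigma\alpha^{1/q}/4$ and $\alpha\ge\min\{1,d/n\}/416$. ∎

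For the sub-Gaussian claim of Section V, take $b:=\frac\sigma4\sqrt{\log(1/\alpha)}$ instead. Only the last term of $\ell_\gamma$ is random, so $\|\zeta\|_*\le b(\mathbf 1_{Z\ne0}+\alpha)$. As $\alpha\le1/8$,

$$\mathbb Ee^{\|\zeta\|_*^2/\sigma^2}\le\alpha^{3/4}+e^{\alpha^2\log(1/\alpha)/16}\le2 .$$

The excess risk $c_0b\alpha/4$ is now of order $\sigma(d/n)\sqrt{\log(n/d)}$ for $n\ge2d$.

### E. Proofs of Theorems 4 and 5

*Theorem 4.* The upper bound is Theorem 2 with $r=2$ and confidence parameter $\beta/2$. Absolute factors can be absorbed into $C^q$ because $q\ge1$.

For the lower bound, (6) gives $N_{\rm best}\ge N_{\rm mean}$, and Theorem 3 gives $N_{\rm best}\ge d(c\sigma/\varepsilon)^q$. It remains to obtain the term with $\log(1/\beta)$.

Fix $y$ with $\|y\|_*=1$, let $\alpha:=(4\varepsilon/\sigma)^q\le1/2$, and let $A$ be Bernoulli with mean $\alpha$. The centered vector $Z:=(2\varepsilon/\alpha)(A-\alpha)y$ satisfies

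$$(\mathbb E\|Z\|_*^p)^{1/p}\le4\varepsilon\alpha^{-1/q}=\sigma .$$

With probability $(1-\alpha)^n\ge e^{-2\alpha n}$, all the $A_i$ vanish, and the empirical mean has norm $2\varepsilon$. Hence $N_{\rm mean}\ge\log(1/\beta)/(2\alpha)$. Combining the bounds and decreasing $c$ proves the theorem. ∎

*Theorem 5.* Write $x:=\sigma/\varepsilon$. By Theorem 4, it suffices to show that, up to factors depending on $p$,

$$N_{\rm mean}(\varepsilon,\beta)\asymp x^q\beta^{-1/(p-1)}+x^2\log(1/\beta). \tag{17}$$

Indeed, the remaining term $x^q\log(1/\beta)$ is dominated by the first term of (17) when $p<\infty$, and by the second when $p=\infty$.

For the upper bound in (17), let $\Sigma_n:=\sum_iZ_i$. If $p\le2$, symmetrization and Jensen's inequality give

$$\mathbb E\|\Sigma_n\|_2^p\le2^p\,\mathbb E\Big(\sum_i\|Z_i\|_2^2\Big)^{p/2}\le2^pn\sigma^p,$$

and Markov's inequality finishes this case. If $2<p<\infty$, the Fuk–Nagaev inequality for random vectors [19] states that, for all $t>0$,

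$$\mathbb P\big[\|\Sigma_n\|_2\ge2\sigma\sqrt n+t\big]\le e^{-t^2/(3n\sigma^2)}+C_p\,n\sigma^pt^{-p},$$

where $C_p$ depends only on $p$. For $p=\infty$, the bounded differences inequality gives the same bound without the last term. In both cases, take $t=n\varepsilon/2$ and $n\ge16x^2$.

For the lower bound in (17), fix a unit vector $y$. First let $Z=\pm\sigma y$ with equal probabilities. The standard binomial estimate $\mathbb P[\|\Sigma_n\|_2>n\varepsilon]\ge ce^{-Cn/x^2}$, valid for $x\ge C$, gives the second term of (17).

For the first term, let $\beta\le1/8$. Let $Z=\pm2n\varepsilon y$ with probability $2\beta/n$ each, and let $Z=0$ otherwise. The moment condition holds whenever $n\le(x/2)^q(4\beta)^{-1/(p-1)}$. With probability at least $4\beta(1-4\beta)>\beta$, exactly one observation is non-zero, and the empirical mean then has norm $2\varepsilon$. This proves (17). ∎
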